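\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}_\beta}
\newcommand{\define}{\triangleq}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

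\begin{document}
\title{Prescribing the Poincar\'e or Log-Sobolev Constant\\ of Gibbs Measures at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine all functions of the inverse temperature $\beta$ which occur as the Poincar\'e constant of a $\C^2$ Hamiltonian on $\R^d$, $d\geq2$, that has a global minimum and finite partition functions. They are the lower semicontinuous functions with values in $(0,\infty]$ which diverge as $\beta\to0$ and decay no faster than $1/\beta$ as $\beta\to\infty$. The same holds for the Log-Sobolev constant. In both cases the Hamiltonian can be taken real analytic, even in each variable, and increasing in each $|x_i|$. Thus nothing remains in the plane of Sieber's theorem that, for such Hamiltonians on an interval, the Poincar\'e constant decreases in $\beta$. We also show that, for a continuous unimodal Hamiltonian on an interval which need not be even, cooling increases the Poincar\'e constant by a factor of at most $4$, and that this factor is optimal.
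\end{abstract}

\section{Introduction and Main Results}

The Poincar\'e and Log-Sobolev constants of a Gibbs measure are the time scales on which the Langevin diffusion forgets its initial condition, in variance and in entropy respectively; see \cite{BGL} for the general theory. Their dependence on the temperature matters in statistical mechanics and for annealing algorithms. There are precise results on the zero-temperature limit \cite{CS,HKS,MS}, but much less is known about how the constants at two positive temperatures are related.

Let $U$ be an interval, a cube, or all of $\R^d$, let $H:U\to\R$ be continuous, and consider
\[
 d\mu_\beta(x)=\frac1{Z_\beta}e^{-\beta H(x)}\mathbf 1_U(x)\,dx,\qquad Z_\beta\define\int_Ue^{-\beta H(x)}\,dx<\infty .
\]
We write $\|\cdot\|_\beta$ for the norm of $L^2(\mu_\beta)$, $\E_\beta(f)\define\int|\nabla f|^2\,d\mu_\beta$, and $\ent_{\mu_\beta}(f^2)\define\int f^2\log(f^2/\|f\|_\beta^2)\,d\mu_\beta$. The \emph{Poincar\'e constant} $\alpha_\beta$ and the \emph{Log-Sobolev constant} $\varpi_\beta$ are the smallest numbers in $(0,\infty]$ such that
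\[
 \var_{\mu_\beta}(f)\leq\alpha_\beta\,\E_\beta(f),\qquad \ent_{\mu_\beta}(f^2)\leq\varpi_\beta\,\E_\beta(f)
\]
for all bounded Lipschitz functions $f$. One always has $2\alpha_\beta\leq\varpi_\beta$.

The mapping $\beta\mapsto\alpha_\beta$ was studied by Sieber \cite{Sieber}. He showed that it is analytic as long as the corresponding eigenvalue is simple, and he computed its derivative. These results assume that $U$ is bounded and $H$ is Lipschitz, or that $U=\R^d$, $\sup\triangle H<\infty$, and $|\nabla H|^2-\triangle H\to\infty$. He deduced that $\alpha_\beta$ is strictly decreasing if $U=(-a,a)$ and $H$ is non-constant, piecewise $\C^1$, even, and non-decreasing on $(0,a)$ \cite[Theorem 1.4]{Sieber}. In this article we ask how much of this regularity and monotonicity survives in greater generality.

We call $H\in\C^1(\R^d)$ \emph{symmetric increasing} if it is even in each variable and $\partial_iH(x)>0$ whenever $x_i>0$. This is the natural analogue of Sieber's hypothesis in $d$ dimensions, and it forces the origin to be the only critical point. We call a function $F:(0,\infty)\to(0,\infty]$ \emph{admissible} if
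\[
 F\text{ is lower semicontinuous},\qquad\lim_{\beta\to0}F(\beta)=\infty,\qquad\liminf_{\beta\to\infty}\beta F(\beta)>0 .
\]
Our first two results say that these three conditions are the only constraints.

\begin{theorem}[Poincar\'e constant]\label{thm:P}
Let $U=\R^d$ with $d\geq2$. For $F:(0,\infty)\to(0,\infty]$ the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F$ is admissible.
\item There is an $H\in\C^2(\R^d)$ attaining its infimum such that $Z_\beta<\infty$ and $\alpha_\beta=F(\beta)$ for all $\beta>0$.
\item There is a real analytic, symmetric increasing $H$ such that $Z_\beta<\infty$ and $\alpha_\beta=F(\beta)$ for all $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Log-Sobolev constant]\label{thm:LS}
Theorem~\ref{thm:P} also holds with $\varpi_\beta$ in place of $\alpha_\beta$. In this case the Hamiltonian in \textup{(iii)} can be chosen such that, in addition, $\alpha_\beta\leq1/\beta$ for all $\beta>0$.
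\end{theorem}

No bound on the derivatives of $H$ at infinity is imposed in these theorems, and the construction uses this freedom.

\begin{example}
The Poincar\'e constant of a real analytic, symmetric increasing Hamiltonian on $\R^2$ may be strictly increasing on $[1,\infty)$, or continuous and nowhere differentiable, or finite at $\beta=1$ only.

For $H=-\cos$ on $[-\pi,\pi]$, Sieber found that $\alpha_\beta=O(1/\beta)$ while $\varpi_\beta$ stays between two positive constants \cite[Theorem 5.1]{Sieber}. By Theorem~\ref{thm:LS}, the bound $\alpha_\beta\leq1/\beta$ is compatible in the plane with every admissible behavior of $\varpi_\beta$.

Chewi and Stromme \cite{CS} proved that $\beta\varpi_\beta$ converges as $\beta\to\infty$ if $H\in\C^2(\R^d)$ has a unique minimizer, satisfies a Polyak--\L ojasiewicz inequality, and obeys $\triangle H\leq C(1+|\nabla H|^2)$. Without using the last assumption, they also showed that $\liminf\beta\varpi_\beta<\infty$ implies the Polyak--\L ojasiewicz inequality \cite[Theorem 11]{CS}. Theorem~\ref{thm:LS} with $F(\beta)=(2+\sin\beta)/\beta$ therefore shows that their assumption on $\triangle H$ cannot be dropped.
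\end{example}

\begin{corollary}\label{cor:sets}
Let $d\geq2$ and $A\subset(0,\infty)$. There is a real analytic, symmetric increasing Hamiltonian on $\R^d$ with finite partition functions and $\{\beta:\alpha_\beta<\infty\}=A$ if and only if $A$ is an $F_\sigma$ set. The same holds for $\varpi_\beta$.
\end{corollary}
\begin{proof}
A lower semicontinuous function is finite on an $F_\sigma$ set. Conversely, if $A$ is the increasing union of closed sets $A_n$, then $F(\beta)=(1+1/\beta)\inf\{n\geq1:\beta\in A_n\}$ is admissible.
\end{proof}

For instance, the Langevin diffusion can have a spectral gap at the rational temperatures and at no others. On bounded domains we get an approximate version. An error is unavoidable there, because $\log\alpha_\beta$ is Lipschitz in $\beta$ whenever $H$ is bounded.

\begin{corollary}[Bounded domain]\label{cor:cube}
Let $d\geq2$, let $J\subset(0,\infty)$ be a compact interval, let $F:J\to(0,\infty)$ be continuous, and let $\eta>0$. There are a cube $U=(-a,a)^d$ and a real analytic, symmetric increasing $H:\R^d\to\R$ such that $F(\beta)-\eta\leq\alpha_\beta\leq F(\beta)$ for all $\beta\in J$. The same holds for $\varpi_\beta$.
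\end{corollary}

The restriction to one dimension is thus indispensable in Sieber's monotonicity theorem. Our last result determines the exact price of removing the other structural hypothesis, the evenness of $H$.

\begin{theorem}[One dimension]\label{thm:four}
Let $U\subset\R$ be a closed interval, possibly unbounded. Let $H:U\to\R$ be continuous, non-increasing to the left of some point of $U$, and non-decreasing to its right. If $0\leq\beta<\beta'$ and $Z_\beta<\infty$, then
\[
 \alpha_{\beta'}\leq4\alpha_\beta .
\]
For each pair $\beta<\beta'$ the factor $4$ is optimal, even among smooth non-decreasing Hamiltonians on $[0,1]$.
\end{theorem}

To our knowledge, the possible temperature profiles of the two constants have not been described before. The closest negative results are individual examples. In \cite[Example 4.3]{Sieber} numerical bounds show that $\varpi_\beta$ need not be monotone. Chehab, Korba, Stromme, and Vacher \cite[Theorem 4]{CKSV} proved that the Poincar\'e constant can become exponentially large along the geometric interpolation of two well-behaved measures on the line. There the cause is a second mode, which our Hamiltonians never have.

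In spirit, Theorem~\ref{thm:P} belongs with the results on prescribed spectra of Colin de Verdi\`ere \cite{CdV} and of Hempel, Seco, and Simon \cite{HSS}. From the latter we borrow the idea of lining up infinitely many almost decoupled pieces. Our pieces are thin grooves cut into a steep convex function. A groove has an almost flat stretch, along whose floor runs a still thinner steep channel. At high temperature the groove is too narrow to carry mass, and at low temperature its mass sits in the steep channel. Only in a window of temperatures, which we can prescribe, does the flat stretch dominate and slow down the diffusion.

We construct the Hamiltonian and estimate a single groove in Section~\ref{sec:construction}. In Section~\ref{sec:proofs} we glue these estimates together without losing any constant, and we deduce Theorems~\ref{thm:P} and~\ref{thm:LS} and Corollary~\ref{cor:cube}. Section~\ref{sec:line} contains the proof of Theorem~\ref{thm:four}.

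\section{Construction of the Hamiltonian}\label{sec:construction}

We use the following standard facts. The first four can be found in \cite{BGL}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{BE} If $U$ is convex and $\nabla^2\Psi\geq\kappa>0$, the probability measure proportional to $e^{-\Psi}\mathbf 1_U$ has Log-Sobolev constant at most $2/\kappa$ \cite{BE}.
\item\label{HS} Multiplying the density by a function with values in $[c_1,c_2]\subset(0,\infty)$ and renormalizing increases either constant by a factor of at most $c_2/c_1$ \cite{HS}. Taking the image under a $\Lambda$-Lipschitz map increases it by a factor of at most $\Lambda^2$. The constant of a product measure is the largest of the constants of its factors.
\item\label{Ro} The entropy is subadditive on non-negative functions, and $\ent_\mu(f^2)\leq\ent_\mu((f-m)^2)+2\int(f-m)^2\,d\mu$ for every $m\in\R$ \cite{Rothaus}.
\item\label{Eu} If $\psi\in H^1(\R^2)$ and $\int\psi^2=1$, then $\int\psi^2\log\psi^2\leq\log\big(\frac1{\pi e}\int|\nabla\psi|^2\big)$.
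\item\label{Wh} For every smooth $H^*:\R^2\to\R$ and continuous $\eta:\R^2\to(0,\infty)$ there is a real analytic $H$ such that $H-H^*$ and its partial derivatives of order at most two are bounded in modulus by $\eta$ pointwise \cite{Whitney}.
\end{enumerate}
We also need the usual Riccati bound. If $h,v\in\C^1([t_0,t_1])$ and $u$ is Lipschitz, then expanding $\int(u'-vu)^2e^{-h}\geq0$ and integrating by parts gives
\begin{equation}\label{eq:riccati}
 \int_{t_0}^{t_1}(u')^2e^{-h}\geq\int_{t_0}^{t_1}(h'v-v'-v^2)\,u^2e^{-h}+\big[vu^2e^{-h}\big]_{t_0}^{t_1}.
\end{equation}

Throughout this section $F$ is a fixed admissible function and $F_0(\beta)\define F(\beta)\wedge\beta^{-1}$. Then $F_0$ is admissible too, and
\begin{equation}\label{eq:Flower}
 \inf_{\beta\geq p}\beta F_0(\beta)>0\qquad\text{for every }p>0 .
\end{equation}
We treat both theorems at once, setting $\gamma\define0$ for Theorem~\ref{thm:P} and $\gamma\define1$ for Theorem~\ref{thm:LS}.

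\subsection{The Convex Background}

\begin{lemma}\label{lem:W}
There is a smooth even function $W:\R\to\R$ with $W(0)=0$ and $W''\geq2$ which has the following property. Let $m\in\{1,2\}$, let $\Psi\in\C^2(\R^m)$ satisfy $\nabla^2\Psi(x)\geq\diag(W''(x_i)-1)$, and let $U\subset\R^m$ be a convex domain. Then for every $\beta>0$ the probability measure proportional to $e^{-\beta\Psi}\mathbf 1_U$ has Log-Sobolev constant at most $10^{-4}F_0(\beta)$.
\end{lemma}
\begin{proof}
Choose $\beta_n\downarrow0$ such that $10^{-4}F_0\geq8e^{2(n+1)^2}$ on $(0,\beta_n]$. By \eqref{eq:Flower} there is an $A\geq1$ with $2/(A\beta)\leq10^{-4}F_0(\beta)$ for $\beta\geq\beta_1$. Take $W$ with $W''\geq A+1$ everywhere and $W''(t)\geq1+1/\beta_n$ for $|t|\geq n$. For $\beta\geq\beta_1$ the claim follows from \ref{BE}.

For $\beta_n\leq\beta\leq\beta_{n-1}$ put $\psi(x)\define-\frac{n^2}2\sum_i\cos(x_i/n)$. The oscillation of $\psi$ is at most $2n^2$. Distinguishing $|x_i|\leq n$ from $|x_i|>n$, we see that $\nabla^2(\beta\Psi+\psi)\geq\frac14$. By \ref{BE} and \ref{HS} the constant is at most $8e^{2n^2}\leq10^{-4}F_0(\beta)$.
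\end{proof}

\subsection{The Grooves}\label{sec:grooves}

A \emph{target} is a tuple of rational numbers $0<p<p'<q'<q$ and $0<\tau'<\tau$ such that $\tau\beta^\gamma\leq F(\beta)$ for all $\beta\in[p,q]$. We enumerate the targets by $j=1,2,\dots$. Lower semicontinuity of $F$ gives
\begin{equation}\label{eq:sup}
 F(\beta)=\sup\big\{\tau_j'\beta^\gamma:\ \beta\in[p_j',q_j']\big\}\qquad\text{for all }\beta>0 .
\end{equation}

Fix a smooth convex function $r$ with $r=0$ on $(-\infty,0]$ and $r'=1$ on $[1,\infty)$. Starting from $a_1\define1$ and $V_0\define W$, we construct in step $j$ numbers $a_{j+1}\geq a_j+3$ and $K_j\geq1$, the function
\[
 V_j(x)\define V_{j-1}(x)+K_j\,r(|x|-a_j),
\]
and a function $D_j(x,y)\geq0$, the depth of the $j^{\text{th}}$ groove. Later steps do not change $V_j$ on $[-a_{j+1},a_{j+1}]$. We now describe step $j$. Until the end of Section~\ref{sec:single} we drop the index $j$, and we write $b$ for $a_{j+1}$.

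Pick $p_*\in(p,p')$, $q_*\in(q',q)$, and $\tau_*\in(\tau',\tau)$. Then pick $L>2$, $k,\varepsilon>0$, and $\delta\in(0,\frac12)$ such that
\begin{equation}\label{eq:parameters}
\begin{gathered}
 p(L+2)<p_*L,\qquad q_*L<q(L-2),\qquad pW(\delta)\leq1,\\
 \lambda\define\frac{\pi^2\tau_*}{4k^2\tau}<1,\qquad k(1+3\varepsilon)<\frac\pi2 .
\end{gathered}
\end{equation}
Next choose smooth functions $s_1$ and then $s_2$, supported in some interval $[-T,T]$, such that
\begin{itemize}
\item $0\leq s_1\leq L+2$ and $s_1(\xi)=L+\xi$ on $[0,1]$;
\item $s_1'\leq1$ everywhere and $s_1'\leq\frac12$ outside $[-\varepsilon,1+\varepsilon]$;
\item $s_1\leq s_2\leq2L$ and $s_2'\leq\frac12$ everywhere, and $s_2=2L$ on $[-\varepsilon,1+\varepsilon]$.
\end{itemize}
Necessarily $T\geq L$. Set $\ell_0\define\frac\pi2\sqrt{\tau_*}$, $x_0\define a+2+T\ell_0$, and $b\define x_0+T\ell_0+1$.

The only remaining parameter is $K$. All asymptotic notation refers to $K\to\infty$. The implied constants, and constants $c,C>0$, may depend on everything chosen so far but on nothing else. Put
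\[
 E\define Kr(x_0-a),\quad\ell\define\ell_0E^{-\gamma/2},\quad N\define K\ell,\quad w_1\define e^{-p_*LN},\quad w_2\define w_1e^{-q_*LN}.
\]
Here $\ell$ is the length of the flat stretch, $w_1$ the half-width of the groove, and $w_2$ that of the inner channel. We have $K\leq E=O(K)$, $\ell\leq\ell_0$, and $N\asymp K^{1-\gamma/2}$. In particular $w_1$ and $w_2/w_1$ decay faster than any power of $K$.

Let $\theta$ be a fixed smooth non-increasing function which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and set $\theta_i(y)\define\theta\big((|y|-w_i)/w_2\big)$ for $i=1,2$. Let $\theta_0$ be smooth and even, with $-1\leq\theta_0'\leq0$ on $[0,\infty)$, $\theta_0'=-1$ on $[w_2,2w_1]$, and $\theta_0=0$ on $[3w_1,\infty)$. With $\xi\define(x-x_0)/\ell$ we define
\begin{align*}
 \sigma(x,y)&\define\theta_1(y)s_1(\xi)+\theta_2(y)\big(s_2(\xi)-s_1(\xi)\big),\\
 X(x,y)&\define x-(1-K^{-2})\,\ell\,\sigma(x,y)-\theta_0(y)s_2(\xi),\\
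 D(x,y)&\define V(x)-V\big(X(x,y)\big).
\end{align*}
The relevant regions are the \emph{box}, the \emph{groove}, and its \emph{slow part}:
\begin{gather*}
 B\define[a+1,b]\times[-1,1],\qquad G\define[x_0-T\ell,x_0+T\ell]\times[-3w_1,3w_1],\\
 S\define\{-\varepsilon\leq\xi\leq1+\varepsilon,\ w_2\leq|y|\leq2w_1\}.
\end{gather*}
We always take $K$ so large that
\begin{equation}\label{eq:Klarge}
 2w_2\leq w_1,\qquad3w_1\leq\delta,\qquad K\geq W(b),\qquad K^2\geq2p,\qquad K\geq60(1+p)/p^2 .
\end{equation}
Then $S\subset G\subset B$, and $D$ vanishes outside $G$.

Since $\sigma=(\theta_1-\theta_2)s_1+\theta_2s_2$ with $0\leq\theta_2\leq\theta_1\leq1$, and since $\theta_0\leq3w_1$, we have for large $K$
\begin{equation}\label{eq:X}
\begin{aligned}
 &\partial_xX>0\text{ everywhere},&&\partial_xX\geq\tfrac12-o(1)\text{ outside }S,\\
 &\partial_yX\geq0\text{ for }y>0,&&\partial_yX\geq2L\text{ on }S\cap\{y>0\}.
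\end{aligned}
\end{equation}
In particular $X(\cdot,y)$ maps $[x_0-T\ell,x_0+T\ell]\subset[a+2,b-1]$ onto itself. On $[a+1,b]$ we have $K\leq V'\leq K+O(1)$. Therefore, uniformly on $G$,
\begin{equation}\label{eq:D}
 D=(\sigma+o(1))N,\qquad\partial_xD=O(K),\qquad K\leq V(X)=E+O(N).
\end{equation}

\subsection{Estimates for a Single Groove}\label{sec:single}

We must choose $K$ before we know the later grooves and the analytic approximation. Our estimates will therefore be uniform over the following class.

\begin{defn}
A symmetric increasing $H\in\C^1(\R^2)$ is \emph{compatible} with the groove if $H(x,y)\geq x^2+y^2-1$ everywhere and if, on $[a,b]\times\R$, the difference $H-V(X)-W(y)$ and its first partial derivatives are bounded in modulus by $K^{-2}$.
\end{defn}

By \eqref{eq:X}, for large $K$ every compatible $H$ satisfies
\begin{equation}\label{eq:slopes}
 \partial_xH\geq K/3\ \text{ on }B\setminus S,\qquad\partial_yH\geq K\ \text{ on }S\cap\{y>0\}.
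\end{equation}
With the convention $1/\infty=0$, set
\[
 \Nb(u)\define\begin{cases}\|u\|_\beta^2/F(\beta),&\gamma=0,\\[2pt]
 \max\Big\{\beta\|u\|_\beta^2,\ \big(\ent_{\mu_\beta}(u^2)+2\|u\|_\beta^2\big)/F(\beta)\Big\},&\gamma=1.\end{cases}
\]

\begin{proposition}\label{prop:groove}
If $K$ is large enough, the following hold for every compatible $H$, where $U$ is $\R^2$ or any square centered at the origin which contains $B$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{it:mass} $\mu_\beta(G)\leq2^{-j-2}$ for all $\beta>0$.
\item\label{it:hot} If $\beta\leq p$, then $\int_0^\delta\big(e^{\beta D}-1+|\partial_xe^{\beta D}|\big)\,dy\leq\delta/2$ for all $x$.
\item\label{it:lower} If $U=\R^2$ and $\beta\in[p',q']$, then $\alpha_\beta\geq\tau'$ in case $\gamma=0$, and $\varpi_\beta\geq\tau'\beta$ in case $\gamma=1$.
\item\label{it:upper} If $\beta\geq p$ and $u$ is a Lipschitz function vanishing outside $B$, then
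\[
 \Nb(u)\leq\E_\beta(u)-10\int_{B\setminus G}u^2\,d\mu_\beta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{it:mass} We have $Z_\beta\geq4e^{-\beta H(1,1)}$ and $H(1,1)\leq H(a,1)=O(1)$. By \eqref{eq:D}, $H\geq K-1\geq H(1,1)$ on $G$. Hence $\mu_\beta(G)\leq|G|/4=o(1)$.

\medskip
\ref{it:hot} The integrand vanishes for $y\geq3w_1$, and it is $O(K)e^{pD}$ otherwise. We have $\sigma\leq2L$ everywhere and $\sigma\leq L+2$ for $y\geq2w_2$. By \eqref{eq:D} the integral is thus at most
\[
 O(K)\Big(w_2e^{(2pL+o(1))N}+w_1e^{(p(L+2)+o(1))N}\Big).
\]
This tends to zero, because $2p<p_*+q_*$ and $p(L+2)<p_*L$.

\medskip
\ref{it:lower} We first show that the marginal density of $x$ is almost constant on $[x_0,x_0+\ell]$. Let $x$ lie in this interval and put $h\define V(x_0-L\ell)$. If $2w_2\leq|y|\leq w_1$, then $\sigma=L+\xi$, so that $X=x_0-L\ell+O(K^{-2})$ and $H=h+o(1)$. For the other values of $y$,
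\[
 H(x,y)\geq\begin{cases}
 h-(1+o(1))LN,&|y|\leq2w_2,\\
 h-o(1),&w_1\leq|y|\leq w_1+w_2,\\
 h+LN-o(1)+y^2,&|y|\geq w_1+w_2.
 \end{cases}
\]
These three ranges contribute at most
\[
 Ce^{-\beta h}\big(w_2e^{(1+o(1))q'LN}+w_2+e^{-p'LN}\big)=o\big(w_1e^{-\beta h}\big)
\]
to $\int e^{-\beta H}dy$, because $q'<q_*$ and $p'>p_*$. Hence $\int e^{-\beta H(x,y)}dy=(2+o(1))w_1e^{-\beta h}$, uniformly in $x\in[x_0,x_0+\ell]$ and $\beta\in[p',q']$.

Let $f(x)$ equal $0$ for $\xi\leq0$, $\sin(\pi\xi/2)$ for $0\leq\xi\leq1$, and $1$ for $\xi\geq1$. Then
\[
 \|f\|_\beta^2\geq(1-o(1))\frac{4\ell^2}{\pi^2}\,\E_\beta(f)=(1-o(1))\,\tau_*E^{-\gamma}\,\E_\beta(f).
\]
If $\gamma=0$, we conclude by testing the Poincar\'e inequality with the centered function $f(x)-f(-x)$.

Let $\gamma=1$, so that $N=o(E)$. On $\{x\geq x_0\}$ we have both $H\geq H(x_0,0)=E+O(N)$ and $H\geq x^2+y^2-1$. A convex combination of these bounds gives $H\geq E-O(N)+(x^2+y^2)/K$. Since $Z_\beta\geq c$, it follows that $\mu_\beta(x\geq x_0)\leq e^{-(1-o(1))\beta E}$. By Jensen's inequality,
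\[
 \ent_{\mu_\beta}(f^2)\geq\|f\|_\beta^2\log\frac1{\mu_\beta(x\geq x_0)}\geq(1-o(1))\,\tau_*\beta\,\E_\beta(f).
\]

\ref{it:upper} We first prove Hardy inequalities in two ranges of $\beta$.

\smallskip
\emph{The range $p\leq\beta\leq q$.} By \eqref{eq:parameters} there is a positive $\phi\in\C^1(\R)$, constant outside a compact set, with $\phi(\xi)=k\cot(k(\xi+2\varepsilon))$ on $[-\varepsilon,1+\varepsilon]$. On this interval $-\phi'-\phi^2=k^2$. We apply \eqref{eq:riccati} on each horizontal line with $v(x)=\phi(\xi)/\ell$. The resulting weight $\beta v\,\partial_xH-v'-v^2$ is at least $k^2/\ell^2$ on $S$. On $B\setminus S$ it is at least $(cN-C)/\ell^2\geq cK/(2\ell)$, by \eqref{eq:slopes}. Thus
\begin{equation}\label{eq:window}
 \int_Su^2\,d\mu_\beta\leq\frac{\ell^2}{k^2}\,\E_\beta(u)=\lambda\tau E^{-\gamma}\E_\beta(u),\qquad\int_{B\setminus S}u^2\,d\mu_\beta\leq\frac{C\ell}K\,\E_\beta(u).
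\end{equation}

\emph{The range $\beta\geq q$.} Fix $x$ with $-\varepsilon\leq\xi\leq1+\varepsilon$. The function $\rho(y)\define e^{-\beta H(x,y)}$ decreases on $[0,\infty)$. By \eqref{eq:D}, $H(x,2w_2)-H(x,w_2)\geq(L-2-o(1))N$. Since $q(L-2)>q_*L$, this gives $2w_1\rho(2w_2)\leq w_2\rho(w_2)$ for all $\beta\geq q$, and hence
\[
 \int_{w_2}^{2w_1}\rho\,dy\leq2w_2\,\rho(w_2).
\]
Define $M(y)\define\int_y^{2w_1}\rho$ on $[w_2,2w_1]$, and extend $M$ linearly to $[0,w_2]$ with $M(0)=0$. The last display shows that $M'\leq2\rho$ on $[0,w_2]$. The second bound in \eqref{eq:slopes} shows that $0\leq M\leq\rho/(\beta K)$ on $[w_2,2w_1]$, and then on all of $[0,2w_1]$. We expand the identity $\int_0^{2w_1}\partial_y(Mu^2)\,dy=0$, do the same for $y<0$, and integrate in $x$. This yields
\[
 \int_Su^2\,d\mu_\beta\leq2\int_{B\setminus S}u^2\,d\mu_\beta+\frac2{\beta K}\int|u||\nabla u|\,d\mu_\beta .
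\]
On the other hand, by \eqref{eq:slopes} and an integration by parts in $x$,
\[
 \frac{\beta K}3\int_{B\setminus S}u^2\,d\mu_\beta\leq\int\beta\,\partial_xH\,u^2\,d\mu_\beta\leq2\int|u||\nabla u|\,d\mu_\beta .
\]
Together these give $\|u\|_\beta^2\leq\frac{20}{\beta K}\int|u||\nabla u|\,d\mu_\beta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cold}
 \|u\|_\beta^2\leq\frac{400}{\beta^2K^2}\,\E_\beta(u).
\end{equation}

\emph{Conclusion.} From now on all error terms are uniform in $\beta\geq p$ and in $u$. By \eqref{eq:window} and \eqref{eq:cold}, $\int_{B\setminus G}u^2\,d\mu_\beta=o(1)\E_\beta(u)$. As $\lambda<1$, it suffices to show that
\begin{equation}\label{eq:goal}
 \Nb(u)\leq(\lambda+o(1))\,\E_\beta(u).
\end{equation}
Recall that $\tau\beta^\gamma\leq F(\beta)$ on $[p,q]$, and that $1/\beta\leq CF(\beta)$ on $[p,\infty)$ by \eqref{eq:Flower}. For $\gamma=0$, \eqref{eq:goal} is now immediate from \eqref{eq:window} and \eqref{eq:cold}.

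For $\gamma=1$, the same two estimates give $\beta\|u\|_\beta^2=o(1)\E_\beta(u)$. To bound the entropy, assume that $\|u\|_\beta=1$ and apply \ref{Eu} to $\psi=ue^{-\beta H/2}/\sqrt{Z_\beta}$. We have $|\nabla H|^2\leq e^{CN}$ on $B$ and $Z_\beta\leq\pi e^\beta/\beta$. Using $\log(s+t)\leq\log t+s/t$, we get
\begin{align*}
 \ent_{\mu_\beta}(u^2)+2&\leq\log\big(2\E_\beta(u)+\beta^2e^{CN}\big)+\log Z_\beta+2+\beta\int Hu^2\,d\mu_\beta\\
 &\leq\frac{o(1)}\beta\,\E_\beta(u)+\beta\int\big(H+O(N)\big)u^2\,d\mu_\beta .
\end{align*}
The function $H+O(N)$ equals $(1+o(1))E$ on $S$ and is $O(K)$ on $B$. If $\beta\leq q$, then \eqref{eq:window} and $\ell=o(1)$ bound the last term by $(\lambda\tau\beta+o(1))\E_\beta(u)$. If $\beta\geq q$, then \eqref{eq:cold} bounds it by $C\E_\beta(u)/(\beta K)$. This proves \eqref{eq:goal}.
\end{proof}

We complete step $j$ by fixing $K_j$ so large that \eqref{eq:Klarge}--\eqref{eq:slopes} and Proposition~\ref{prop:groove} hold.

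\subsection{The Analytic Hamiltonian}\label{sec:analytic}

From now on $V\define\lim_jV_j$, and each $D_j$ is extended to $x<0$ as an even function of $x$. The function
\[
 H^*(x,y)\define V(x)+W(y)-\sum_{j\geq1}D_j(x,y)
\]
is smooth and even in each variable. By \eqref{eq:X}, $\partial_xH^*>0$ for $x>0$ and $\partial_yH^*\geq2y$ for $y>0$. Moreover $\partial_xH^*\geq2x$ for $0\leq x\leq1$. By \eqref{eq:Klarge} and \eqref{eq:D}, $H^*\geq W(x)+W(y)\geq x^2+y^2$.

Choose a continuous $\eta:\R^2\to(0,\frac12]$, even in each variable, such that $\eta<|\partial_xH^*|$ for $|x|\geq1$ and $\eta\leq K_j^{-2}$ for $a_j\leq|x|\leq a_{j+1}$. We apply \ref{Wh} and average over the reflections in the two axes. This gives a real analytic function
\[
 H=H^*+R,
\]
where $R$ is even in each variable and is bounded by $\eta$, together with its partial derivatives of order at most two. Evenness gives $|\partial_xR|\leq|x|/2$ and $|\partial_yR|\leq|y|/2$. It follows that $H$ is symmetric increasing, and it is compatible with every groove. Finally, $V''\geq W''$ and $\nabla^2R\geq-1$, so Lemma~\ref{lem:W} applies to
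\[
 \Psi(x,y)\define V(x)+W(y)+R(x,y).
\]

\section{Proofs of the Main Results}\label{sec:proofs}

Let $H$ be the Hamiltonian of Section~\ref{sec:analytic}. The lower bounds are already contained in Proposition~\ref{prop:groove}. We prove the matching upper bounds on the squares $U_n\define(-a_n-1,a_n+1)^2$.

Fix $n$ and $\beta>0$, and let $U=U_n$. This square contains the boxes with $j<n$ and does not meet the grooves with $j\geq n$. We call $j<n$ \emph{hot} if $\beta<p_j$ and \emph{cold} otherwise. Filling in the cold grooves gives the measure
\[
 d\nu\define\exp\Big(-\beta\sum_{j\text{ cold}}D_j\Big)\,d\mu_\beta=\frac1{Z_\beta}\exp\Big(-\beta\Psi+\beta\sum_{j\text{ hot}}D_j\Big)\mathbf 1_U\,dx\,dy .
\]
It agrees with $\mu_\beta$ outside the cold grooves $\pm G_j$. By Proposition~\ref{prop:groove}~\ref{it:mass}, $\frac12\leq\nu(U)\leq1$. The next lemma says that the hot grooves do no harm.

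\begin{lemma}\label{lem:hot}
The Log-Sobolev constant of $\bar\nu\define\nu/\nu(U)$ is at most $F_0(\beta)/10$.
\end{lemma}
\begin{proof}
Define $\Phi(x,y)\define(x,Y(x,y))$ as follows. On the rectangles $\{a_j\leq|x|\leq a_{j+1},\ |y|\leq\delta_j\}$ with $j$ hot, set
\[
 Y(x,y)\define\delta_j\,\frac{A_j(x,y)}{A_j(x,\delta_j)},\qquad A_j(x,y)\define\int_0^ye^{\beta D_j(x,t)}\,dt .
\]
Elsewhere set $Y\define y$. The two definitions agree on the boundaries of the rectangles, so $\Phi$ is a piecewise smooth homeomorphism of $U$. Proposition~\ref{prop:groove}~\ref{it:hot} gives $\delta_j\leq A_j(x,\delta_j)\leq2\delta_j$ and $|\partial_xA_j|\leq\delta_j/2$. On the rectangles we therefore have
\[
 \tfrac12e^{\beta D_j}\leq\partial_yY\leq e^{\beta D_j},\qquad|\partial_xY|\leq1 .
\]
Consequently $\Phi^{-1}$ is $3$-Lipschitz. On the rectangles we also have $\beta|\Psi\circ\Phi-\Psi|\leq p_jW(\delta_j)+2p_jK_j^{-2}\leq2$. Hence the image of $\nu$ under $\Phi$ has density $Z_\beta^{-1}e^{-\beta\Psi}$ times a function with values in $[e^{-2},2e^2]$. By Lemma~\ref{lem:W} and \ref{HS}, the constant of $\bar\nu$ is at most $9\cdot2e^4\cdot10^{-4}F_0(\beta)\leq F_0(\beta)/10$.
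\end{proof}

We treat the cold grooves with the IMS localization formula, see \cite{Simon}.

\begin{proposition}\label{prop:upper}
Let $U=U_n$ and $\beta>0$. If $\gamma=0$, then $\alpha_\beta\leq F(\beta)$. If $\gamma=1$, then $\varpi_\beta\leq F(\beta)$ and $\alpha_\beta\leq1/\beta$.
\end{proposition}
\begin{proof}
List the cold grooves and their mirror images as $G^1,\dots,G^m$, with pairwise disjoint boxes $B^1,\dots,B^m$. The function $\chi_i\define\frac\pi2\big(1-2\dist(\cdot,G^i)\big)_+$ vanishes outside $B^i$. Put $\zeta_i\define\sin\chi_i$ for $i\geq1$ and $\zeta_0\define\cos\sum_i\chi_i$. Then $\sum_{i=0}^m\zeta_i^2=1$ and, almost everywhere,
\[
 \Theta\define\sum_{i=0}^m|\nabla\zeta_i|^2=\sum_{i=1}^m|\nabla\chi_i|^2\leq10\sum_{i=1}^m\mathbf 1_{B^i\setminus G^i}.
\]
Given a Lipschitz function $f$, subtract a constant to obtain a function $g$ with $\int\zeta_0g\,d\nu=0$, and put $u_i\define\zeta_ig$. Expanding the squares gives
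\begin{equation}\label{eq:IMS}
 \E_\beta(f)=\sum_{i=0}^m\Big(\E_\beta(u_i)-\int\Theta u_i^2\,d\mu_\beta\Big).
\end{equation}
We claim that the $i^{\text{th}}$ summand is at least $\Nb(u_i)$. For $i\geq1$ this is Proposition~\ref{prop:groove}~\ref{it:upper}.

The function $u_0$ is centered under $\nu$ and vanishes on the cold grooves, outside of which $\nu=\mu_\beta$. Lemma~\ref{lem:hot} and the Poincar\'e inequality which it implies give
\begin{align*}
 \|u_0\|_\beta^2&\leq\frac{F_0(\beta)}{20}\,\E_\beta(u_0),\\
 \ent_{\mu_\beta}(u_0^2)&=\nu(U)\ent_{\bar\nu}(u_0^2)+\|u_0\|_\beta^2\log\frac1{\nu(U)}\leq\frac{F_0(\beta)}{10}\,\E_\beta(u_0)+\|u_0\|_\beta^2 .
\end{align*}
Hence $\Nb(u_0)\leq\frac14\E_\beta(u_0)$. To bound the localization error, let $v(x)\define\sgn(x)\min\{|x|,1,a_n+1-|x|\}$. An integration by parts in $x$ gives
\[
 \int\beta v\,\partial_xH\,u_0^2\,d\mu_\beta=\int\big(v'u_0^2+2vu_0\partial_xu_0\big)\,d\mu_\beta\leq2\|u_0\|_\beta^2+\E_\beta(u_0)\leq\Big(1+\frac1\beta\Big)\E_\beta(u_0).
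\]
We have $v\,\partial_xH\geq0$ on $U$. If $G^i=\pm G_j$, then $\beta\geq p_j$, so \eqref{eq:slopes} and \eqref{eq:Klarge} give $\beta v\,\partial_xH\geq\beta K_j/3\geq20(1+1/\beta)$ on $B^i\setminus G^i$. Thus $\int\Theta u_0^2\,d\mu_\beta\leq\frac12\E_\beta(u_0)$, which proves the claim.

By \eqref{eq:IMS} we now have $\sum_i\Nb(u_i)\leq\E_\beta(f)$. Since $g^2=\sum_iu_i^2$, the proposition follows from the bounds
\[
 \var_{\mu_\beta}(f)\leq\sum_{i=0}^m\|u_i\|_\beta^2,\qquad\ent_{\mu_\beta}(f^2)\leq\sum_{i=0}^m\Big(\ent_{\mu_\beta}(u_i^2)+2\|u_i\|_\beta^2\Big),
\]
the second of which is a consequence of \ref{Ro}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:P} and~\ref{thm:LS}]
(i)$\Rightarrow$(iii). Let $d=2$ and take $H$ as above. Its partition functions are finite because $H\geq x^2+y^2-1$. For a fixed bounded Lipschitz function, the variance, the entropy, and the energy on $U_n$ converge to those on $\R^2$ as $n\to\infty$. So the bounds of Proposition~\ref{prop:upper} hold on $\R^2$ as well. The matching lower bound follows from Proposition~\ref{prop:groove}~\ref{it:lower} and \eqref{eq:sup}.

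For $d>2$ take the Hamiltonian $H(x_1,x_2)+\sum_{i\geq3}H(0,x_i)$. Lemma~\ref{lem:W} applies to $H(0,\cdot)=W+R(0,\cdot)$. On any interval, both constants of each additional factor are therefore at most $F_0(\beta)$, and we conclude by \ref{HS}.

(iii)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(i). We may assume that $\min H=0$. For a fixed non-constant bounded Lipschitz function $f$, the quotients $\var_{\mu_\beta}(f)/\E_\beta(f)$ and $\ent_{\mu_\beta}(f^2)/\E_\beta(f)$ are continuous in $\beta$ by dominated convergence. Their suprema $\alpha_\beta$ and $\varpi_\beta$ are thus lower semicontinuous.

Suppose that $\alpha_\beta<\infty$. Testing with truncations of the coordinates shows that $\var_{\mu_\beta}(x_i)\leq\alpha_\beta$ for each $i$. Hence some ball of radius $\sqrt{2d\alpha_\beta}$ has mass at least $\frac12$. The density of $\mu_\beta$ is at most $1/Z_\beta$, so
\[
 \varpi_\beta\geq2\alpha_\beta\geq c_dZ_\beta^{2/d}
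\]
for some $c_d>0$. This also holds if $\alpha_\beta=\infty$. By monotone convergence, $Z_\beta\to\infty$ as $\beta\to0$. By Taylor's theorem at a minimizer, $Z_\beta\geq c\beta^{-d/2}$ for $\beta\geq1$. Both constants are therefore admissible functions of $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Extend $F$ by $\infty$ outside $J$. The extension is admissible, and we take the Hamiltonian of the preceding proof. On each cube $(-a_n-1,a_n+1)^d$ the upper bound holds by Proposition~\ref{prop:upper} and \ref{HS}.

For $\beta_0\in J$ choose a test function whose quotient on $\R^d$ exceeds $F(\beta)-\eta/2$ at $\beta=\beta_0$, and hence for all $\beta\in J$ near $\beta_0$. Its quotients on the cubes converge to the one on $\R^d$, uniformly in $\beta\in J$. By compactness of $J$, the lower bound holds once $n$ is large.
\end{proof}

\section{Unimodal Hamiltonians in One Dimension}\label{sec:line}

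Theorem~\ref{thm:four} rests on a sharp comparison between the Hardy constant at the mode and the Poincar\'e constant. We obtain it by halving a Pr\"ufer angle. Comparisons of this kind were used by Ashbaugh and Benguria \cite{AB} to bound ratios of Dirichlet eigenvalues. For the general relation between Hardy and Poincar\'e constants on the line we refer to Miclo \cite{Miclo}.

\begin{lemma}\label{lem:hardy}
Let $h:[0,t]\to\R$ be continuous and non-decreasing, and let $\alpha$ be the Poincar\'e constant of the probability measure proportional to $e^{-h}\mathbf 1_{[0,t]}$. Then every Lipschitz function $u$ with $u(0)=0$ satisfies
\[
 \int_0^tu^2e^{-h}\leq4\alpha\int_0^t(u')^2e^{-h}.
\]
\end{lemma}

We postpone the proof to the end of the section.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We may assume that the distinguished point is $0$ and that $\alpha_\beta<\infty$. Let $0<t\in U$. The normalized restriction of $\mu_\beta$ to $[0,t]$ has Poincar\'e constant at most $\alpha_\beta$. Indeed, if we extend a Lipschitz function $f$ on $[0,t]$ by constants, then
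\[
 \min_{m\in\R}\int_0^t(f-m)^2\,d\mu_\beta\leq\var_{\mu_\beta}(f)\leq\alpha_\beta\int_0^t(f')^2\,d\mu_\beta .
\]
By Lemma~\ref{lem:hardy}, every bounded Lipschitz function $f$ on $U$ therefore satisfies
\[
 \int_0^t\big(f-f(0)\big)^2e^{-\beta H}\leq4\alpha_\beta\int_0^t(f')^2e^{-\beta H}.
\]
By monotone convergence this includes $t=\sup U$. On $U\cap[0,\infty)$, the superlevel sets of $e^{-(\beta'-\beta)H}$ are intervals starting at $0$. The layer cake formula thus allows us to replace $e^{-\beta H}$ by $e^{-\beta'H}$ on both sides. Arguing in the same way to the left of $0$, we get
\[
 \var_{\mu_{\beta'}}(f)\leq\|f-f(0)\|_{\beta'}^2\leq4\alpha_\beta\,\E_{\beta'}(f).
\]

For optimality, fix $\beta_*\in(\beta,\beta')$, let $N\to\infty$, and put $w\define e^{-\beta_*N}$. Let $H$ be smooth and non-decreasing on $[0,1]$, with $H=-N$ on $[0,w]$ and $H=0$ on $[2w,1]$.

We have $e^{-\beta H}\geq1$ and $\int_0^{2w}e^{-\beta H}=o(1)$. If $\int_0^1f\,dx=0$, then $\int_0^1f^2\leq\pi^{-2}\int_0^1(f')^2$ and $\sup f^2\leq\int_0^1(f')^2$. Hence $\alpha_\beta\leq\pi^{-2}+o(1)$.

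On the other hand, $\int_0^we^{-\beta'H}\to\infty$, so $\mu_{\beta'}([2w,1])=o(1)$. For $f(x)=\sin\big(\frac\pi2\frac{(x-2w)_+}{1-2w}\big)$ the Cauchy--Schwarz inequality gives
\[
 \var_{\mu_{\beta'}}(f)\geq(1-o(1))\|f\|_{\beta'}^2=\big(4\pi^{-2}-o(1)\big)\E_{\beta'}(f).
\]
Thus $\alpha_{\beta'}/\alpha_\beta\geq4-o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
By uniform approximation and \ref{HS}, we may assume that $h$ is smooth with $h'\geq0$. Put $\kappa\define\alpha^{-1/2}$ and let $\varphi$ be the first non-constant Neumann eigenfunction, so that
\[
 \varphi''-h'\varphi'=-\kappa^2\varphi,\qquad\varphi'(0)=\varphi'(t)=0 .
\]
By Sturm's theorem $\varphi$ has exactly one zero, and we may assume that $\varphi(0)<0<\varphi(t)$. Since $(e^{-h}\varphi')'=-\kappa^2e^{-h}\varphi$, it follows that $\varphi'>0$ on $(0,t)$. Let $\vartheta\in[0,\pi]$ be the polar angle of the non-zero vector $(-\kappa\varphi,\varphi')$. Then $\vartheta(0)=0$, $\vartheta(t)=\pi$, $\vartheta>0$ on $(0,t]$, and
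\[
 \vartheta'=\kappa+h'\sin\vartheta\cos\vartheta\geq\kappa-h'\sin\vartheta .
\]
The function $v\define\frac\kappa2\cot\frac\vartheta2$ therefore satisfies
\[
 -v'=\frac{\kappa\,\vartheta'}{4\sin^2(\vartheta/2)}\geq\frac{\kappa^2}4+v^2-h'v\qquad\text{on }(0,t].
\]
We apply \eqref{eq:riccati} on $[t_0,t]$ and let $t_0\downarrow0$. The boundary term at $t$ vanishes because $v(t)=0$. The one at $t_0$ tends to zero, because $\vartheta'(0)=\kappa$ gives $v(t_0)=O(1/t_0)$, while $u(t_0)^2=O(t_0^2)$. We obtain $\int_0^t(u')^2e^{-h}\geq\frac{\kappa^2}4\int_0^tu^2e^{-h}$, as claimed.
\end{proof}

\footnotesize
\begin{thebibliography}{99}
\bibitem{AB} M.~S. Ashbaugh and R.~D. Benguria. Optimal bounds for ratios of eigenvalues of one-dimensional Schr\"odinger operators with Dirichlet boundary conditions and positive potentials. \emph{Comm. Math. Phys.}, 124:403--415, 1989.
\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, pages 177--206. Springer, 1985.
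\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{CKSV} O.~Chehab, A.~Korba, A.~Stromme, and A.~Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. arXiv:2410.09697, 2024.
\bibitem{CS} S.~Chewi and A.~J. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak--\L ojasiewicz constant. arXiv:2411.11415, 2024.
\bibitem{CdV} Y.~Colin de Verdi\`ere. Construction de laplaciens dont une partie finie du spectre est donn\'ee. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 20:599--615, 1987.
\bibitem{HSS} R.~Hempel, L.~A. Seco, and B.~Simon. The essential spectrum of Neumann Laplacians on some bounded singular domains. \emph{J. Funct. Anal.}, 102:448--483, 1991.
\bibitem{HKS} R.~Holley, S.~Kusuoka, and D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83:333--347, 1989.
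\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Statist. Phys.}, 46:1159--1194, 1987.
\bibitem{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.}, 42:1809--1884, 2014.
\bibitem{Miclo} L.~Miclo. Quand est-ce que des bornes de Hardy permettent de calculer une constante de Poincar\'e exacte sur la droite? \emph{Ann. Fac. Sci. Toulouse Math.}, 17:121--192, 2008.
\bibitem{Rothaus} O.~S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 64:296--313, 1985.
\bibitem{Sieber} J.~Sieber. Formulae for the derivative of the Poincar\'e constant of Gibbs measures. arXiv:1910.08826, 2019.
\bibitem{Simon} B.~Simon. Semiclassical analysis of low lying eigenvalues. I. Non-degenerate minima: asymptotic expansions. \emph{Ann. Inst. H. Poincar\'e Sect. A}, 38:295--308, 1983.
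\bibitem{Whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.
\end{thebibliography}
\end{document}
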